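# A Quadratic Speed-Up for Momentum Particle Maximum Likelihood Without Convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Particle gradient descent (PGD) fits a latent variable model by updating its parameters together with a cloud of Langevin particles. Lim et al. (2024) gave momentum to both and observed faster training of variational autoencoders. Existing proofs of such acceleration require convexity, which these models lack. We prove acceleration for nonconvex models with small observation noise $\sigma$. Once the reconstruction error has been minimized, the remaining likelihood is gained along a manifold of minimizers, and PGD needs order $\sigma^{-2}$ iterations to travel along it. With momentum in both components, a discrete-time algorithm with a fixed number of particles follows the same path in order $\sigma^{-1}$ iterations. A matching speed limit holds for all momentum coefficients. No run of bounded average energy is faster, and such a run still needs order $\sigma^{-2}$ iterations to move the latent variables if only one component has momentum. The results apply to smooth neural decoders.

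## 1 Introduction

Consider a latent variable model $p_\theta(y,x)$ with parameters $\theta\in\mathbb R^{d_\theta}$, latent variables $x\in\mathbb R^{d_x}$ and fixed observations $y$. Maximum likelihood estimation (MLE) asks for a maximizer of $p_\theta(y)=\int p_\theta(y,x)\,dx$. As this integral is rarely tractable, one instead minimizes the free energy
$$\mathcal E(\theta,q)=\int q(x)\log\frac{q(x)}{p_\theta(y,x)}\,dx$$
over parameters and distributions (Neal and Hinton, 1998). Particle gradient descent (Kuntz et al., 2023) does so by discretizing a gradient flow of $\mathcal E$.

Lim et al. (2024) added momentum to the parameters and to the particles, and called the result Momentum Particle Descent (MPD). They proved that its mean-field limit converges under a log-Sobolev inequality, with rates that do not improve on the gradient flow. Their experiments suggest two stronger claims: that MPD is faster than PGD on variational autoencoders (VAEs), and that momentum in one component is not enough. They also asked how the momentum should be tuned and how much the integrator matters.

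Square-root speed-ups for kinetic Langevin dynamics are known for convex potentials (Cao et al., 2023; Lu, 2026) and displacement-convex free energies (Monmarché, 2026). These results do not cover neural decoders, and they do not separate the roles of the two components.

We answer these questions for models with small observation noise $\sigma$. Our contributions are: (1) we prove in Theorem 4.1 that two-sided momentum reproduces $\sigma^{-2}$ iterations of PGD in $O(\sigma^{-1})$ iterations, in discrete time, with finitely many particles, and with no global convexity or functional inequality; (2) we prove in Theorem 5.1 that this is optimal over all momentum coefficients and requires momentum in both components; (3) we show in Proposition 5.3 that the exponential integrator of Lim et al. is linearly unstable at the effective step sizes that produce the speed-up; and (4) we determine in Theorem 6.1 the cost of MLE at nondegenerate reconstruction minima of any smooth VAE whose first layer is affine.

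Section 2 introduces the algorithms and models. Section 3 identifies the flow that governs MLE at low noise. Sections 4 and 5 state the upper and lower bounds, and Section 6 applies them to VAEs. Section 7 discusses limitations. Related work and all proofs are in the appendices.

## 2 Background

### 2.1 Particle Gradient Descent and its Acceleration

Write $\ell(\theta,x)=\log p_\theta(y,x)$. With $M$ particles and unit masses, the system of Lim et al. (2024) is
$$
\begin{aligned}
d\theta&=m\,dt, & dm&=\Big[\tfrac1M\textstyle\sum_j\nabla_\theta\ell(\theta,X^j)-\gamma_\theta m\Big]dt,\\
dX^j&=V^j dt, & dV^j&=\big[\nabla_x\ell(\theta,X^j)-\gamma_xV^j\big]dt+\sqrt{2\gamma_x}\,dB^j .
\end{aligned}
$$
Take an Euler step of size $h$ in the momenta, and use the new momenta to move the positions. With $\tau=h^2$, $\delta_\theta=h\gamma_\theta$ and $\delta_x=h\gamma_x$, this gives
$$
\begin{aligned}
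\theta_{k+1}&=\theta_k+(1-\delta_\theta)(\theta_k-\theta_{k-1})+\frac\tau M\sum_{j=1}^M\nabla_\theta\ell(\theta_k,X_k^j),\\
X^j_{k+1}&=X^j_k+(1-\delta_x)(X^j_k-X^j_{k-1})+\tau\nabla_x\ell(\theta_k,X^j_k)+\sqrt{2\tau\delta_x}\,\xi^j_k ,
\end{aligned}\tag{1}
$$
where the $\xi_k^j$ are independent standard Gaussian vectors.

We allow all $\delta_\theta,\delta_x\in[0,1]$. Setting one of them to $1$ removes the momentum from that component, and setting both to $1$ gives PGD. A fixed ratio between the two components' step sizes can be absorbed by rescaling $\theta$. We write $\bar X_k$ for the mean of the particles and $z_k=(\theta_k,\bar X_k)$.

### 2.2 Low-Noise Models

For $\sigma\in(0,1]$ and $z=(\theta,x)$, we consider
$$\ell(z)=-\sigma^{-2}W(z)-U(z)+c_\sigma ,\tag{2}$$
where $W$ and $U$ are smooth and do not depend on $\sigma$. If $y=g_\theta(x)+\mathcal N(0,\sigma^2I)$, then up to constants $W=\frac12|y-g_\theta(x)|^2$ and $U$ is the negative log-prior.

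The minimizers of $W$ are seldom isolated, because a change in the latent variables can be undone by a change in the decoder.

**Assumption 1 (Nondegenerate manifold of minimizers).** $\mathcal M\subset\mathbb R^{d_\theta+d_x}$ is a connected embedded submanifold. At each $z\in\mathcal M$, we have $\nabla W(z)=0$, the Hessian $\nabla^2W(z)$ is positive semidefinite with kernel $T_z\mathcal M$, and $A(z):=\nabla_x^2W(z)$ is positive definite.

The points of $\mathcal M$ need only be local minimizers, and they need not fit the data exactly. We adjust $c_\sigma$ so that $W=0$ on $\mathcal M$.

**Assumption 2 (Initialization).** For a fixed $z^\circ=(\theta^\circ,x^\circ)\in\mathcal M$ and a constant $C_0$, we have $\theta_{-1}=\theta_0$, $X^j_{-1}=X^j_0$ and $|(\theta_0,X_0^j)-z^\circ|\le C_0\sigma$ for all $j$.

Such a start is cheap to reach. Gradient descent on $W$ does not involve $\sigma$ and converges linearly near $\mathcal M$ (Rebjock and Boumal, 2023). From a point in the basin of $\mathcal M$, it therefore takes $O(\log(1/\sigma))$ steps.

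The particle update in (1) is linearly unstable once $\tau\|A\|>4\sigma^2$, so we consider $\tau=O(\sigma^2)$. Define the energy of a particle and the *cost* of a run by
$$
H_k^j=\frac{|W(\theta_k,X_k^j)|}{\sigma^2}+\frac{|\theta_k-\theta_{k-1}|^2+|X_k^j-X_{k-1}^j|^2}{2\tau},
\qquad
\mathcal C_k=\sum_{i=0}^k\sum_{j=1}^M(1+H_i^j).\tag{3}
$$
If the average energy stays bounded as $\sigma\to0$, the cost is the number of gradient evaluations up to a constant factor.

## 3 Limiting Flow for MLE

All points of $\mathcal M$ reconstruct the data equally well, but their likelihoods differ. The difference is measured by
$$f(z)=U(z)+\tfrac12\log\det A(z).\tag{4}$$
The next assumption is used only to translate statements about $f$ into statements about $p_\theta(y)$.

**Assumption 3 (Identifiable latent variables).** For each $(\theta^\dagger,x^\dagger)\in\mathcal M$ and $r>0$, there is a neighbourhood of $\theta^\dagger$ on which $\inf_{|x-x^\dagger|\ge r}W(\theta,x)$ is bounded below by a positive constant and $\int e^{-U(\theta,x)}dx$ is bounded.

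**Proposition 3.1 (Likelihood near $\mathcal M$).** Let Assumptions 1 and 3 hold, and put $c'_\sigma=c_\sigma+\frac{d_x}2\log(2\pi\sigma^2)$. For each $z^\dagger\in\mathcal M$ and $\varepsilon>0$ there is $r>0$ such that, for all small $\sigma$ and all $z=(\theta,x)$ with $|z-z^\dagger|\le r$,
$$-f(z^\dagger)-\varepsilon-\sigma^{-2}W(z)\;\le\;\log p_\theta(y)-c'_\sigma\;\le\;-f(z^\dagger)+\varepsilon .$$

*Proof.* This is Laplace's method; see Appendix C. ∎

It thus remains to minimize $f$ over $\mathcal M$, a problem that is nonconvex in general. Let $P(z)$ be the orthogonal projector onto $T_z\mathcal M$. The corresponding gradient flow is
$$\dot\varphi(t)=-P(\varphi(t))\nabla f(\varphi(t)),\qquad\varphi(0)=z^\circ.\tag{5}$$
The iteration (1) never evaluates the determinant in (4). That part of the force comes from the spread of the particle cloud.

## 4 Convergence of Momentum Particle Descent

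Under a constant force, (1) has effective step size $\tau/\delta$, where $\delta=\delta_\theta=\delta_x$. This suggests taking $\delta$ small. However, the cloud then oscillates many times before it is damped. It must keep the correct covariance during these oscillations, while the Hessian changes and the manifold bends. The following theorem shows that it does so for $\delta$ as small as a constant multiple of $\sigma$.

**Theorem 4.1 (Quadratic speed-up).** Let Assumptions 1 and 2 hold, suppose that (5) has a solution on $[0,T]$ with $T>0$, and fix $\varepsilon\in(0,1)$. For every sufficiently small $\kappa>0$, and then every sufficiently large $M$, there is a constant $C_1$ with the following property.

For any $\sigma$ and $\delta$ with $C_1\sigma\le\delta\le1$, run (1) with $\tau=\kappa\sigma^2$ and $\delta_\theta=\delta_x=\delta$ for $K=\lfloor T\delta/\tau\rfloor$ iterations. Then, with probability at least $1-\varepsilon$,
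$$
\max_{k\le K,\;j\le M}\big|(\theta_k,X_k^j)-\varphi(k\tau/\delta)\big|\le\varepsilon,\qquad W(z_K)\le\varepsilon\sigma^2,\qquad\mathcal C_K\le C_1K .
$$

*Proof.* We control the fast variables with a Lyapunov function whose regularity is uniform in $\delta$, and then average the slow motion; see Appendix D. ∎

For $\delta=1$, the theorem says that PGD traverses the path in $K\asymp\sigma^{-2}$ iterations. For $\delta=C_1\sigma$, MPD traverses the same path in $K\asymp\sigma^{-1}$ iterations, with the same step size and number of particles. By Proposition 3.1, the final log-likelihood can be brought arbitrarily close to $c'_\sigma-f(\varphi(T))$ in both cases.

The local Lipschitz constant of $\nabla\ell$ has order $\sigma^{-2}$, so this is the square-root improvement familiar from convex optimization. The theorem also gives a tuning rule: both momentum coefficients should be $1-\Theta(\sigma)$.

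## 5 Limits of Acceleration

### 5.1 Momentum Is Needed in Both Components

Let $T^0_z=\{t\in T_z\mathcal M:t_x=0\}$ be the space of tangent directions that leave the latent variables fixed.

**Theorem 5.1 (Speed limit).** Let Assumptions 1 and 2 hold, and fix $\bar\kappa,r,\varepsilon>0$. In each case below there is $c_0>0$ such that the conclusion holds for all $\sigma$, $M$, $\tau\le\bar\kappa\sigma^2$ and $\delta_\theta,\delta_x\in[0,1]$. Put
$$\Lambda=c_0\Big(\frac1\sigma+\frac{\max\{\delta_\theta,\delta_x\}}{\sigma^2}\Big).$$

(a) Suppose that $\delta_\theta\ge\delta_x$ or that $T^0_{z^\circ}=\{0\}$. With probability at least $1-\varepsilon$, we have $|z_k-z^\circ|\le r$ for every $k$ with $\mathcal C_k\le\Lambda$.

(b) Suppose that $\dim T_z^0$ is constant near a compact set $\mathcal K\subset\mathcal M$ containing $z^\circ$. There is $r_0>0$, depending only on the model and $\mathcal K$, such that the following holds with probability at least $1-\varepsilon$. We have $|\bar X_k-x^\circ|\le r$ for every $k$ such that $\mathcal C_k\le\Lambda$ and $z_0,\dots,z_{k-1}$ lie within $r_0$ of $\mathcal K$.

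*Proof.* We test (1) against vector fields tangent to $\mathcal M$, along which the large force cancels; see Appendix E. ∎

The parameters and particles are tied together by the constraint $z\approx\mathcal M$, so the larger friction slows both. When the flow moves the latent variables and $\dim T^0_z$ is constant along it, the two theorems give the following costs for following it.

| Momentum in | $\delta_\theta$ | $\delta_x$ | Cost |
|---|---|---|---|
| neither (PGD) | $1$ | $1$ | $\Theta(\sigma^{-2})$ |
| parameters only | any | $1$ | $\Omega(\sigma^{-2})$ |
| particles only | $1$ | any | $\Omega(\sigma^{-2})$ |
| both | $C_1\sigma$ | $C_1\sigma$ | $\Theta(\sigma^{-1})$, optimal |

Weighting by energy lets Theorem 5.1 cover undamped and unstable runs. For a wide range of hyperparameters the energy is provably bounded, and the theorem becomes a bound on the number of iterations.

**Proposition 5.2 (Iteration counts).** Let Assumptions 1 and 2 hold. Fix $M$, $\alpha\in(0,1)$, $r,\varepsilon>0$ and $\kappa>0$ with $\kappa\|\nabla^2W(z^\circ)\|<1$. Let $\tau=\kappa\sigma^2$ and $\delta_x\ge\sigma^{1-\alpha}$. Suppose that $\delta_\theta\ge\delta_x$, or that no eigenvector of $\nabla^2W(z^\circ)$ has zero $x$-component. There is $c_1>0$, independent of $\sigma,\delta_\theta,\delta_x$, such that for all small $\sigma$, with probability at least $1-\varepsilon$,
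$$|z_k-z^\circ|\le r\qquad\text{for all }k\le c_1\max\{\delta_\theta,\delta_x\}\,\sigma^{-2}.$$

*Proof.* See Appendix F. ∎

### 5.2 The Choice of Integrator

Theorem 4.1 attains an effective step size $\tau/\delta\asymp\sigma$. Lim et al. (2024) use a different scheme, which freezes the gradient and integrates the remaining linear equation exactly. Its effective step size for the particles is $h/\gamma_x$.

**Proposition 5.3 (Exponential integrator).** Apply the particle update of Lim et al. to $\ell(x)=-\lambda x^2/(2\sigma^2)$, $\lambda>0$, with any positive step size $h$, friction $\gamma_x$ and inverse mass $\eta_x$. If the update matrix has spectral radius at most one, then $h/\gamma_x\le8\sigma^2/\lambda$.

*Proof.* See Appendix G. ∎

Stability therefore caps the effective step of that scheme at the same order as PGD's.

A Nesterov look-ahead in the particles causes a different problem. On the same quadratic, evaluating the gradient at $X_k+\beta(X_k-X_{k-1})$, with $\beta>0$, replaces $\delta$ by $\delta+\beta\kappa\lambda$ in the drift of (1) and leaves the noise unchanged. For small $\kappa$, formula (11) below shows that the stationary variance is multiplied by $(1+O(\kappa))\,\delta/(\delta+\beta\kappa\lambda)$. This factor vanishes as $\sigma\to0$ when $\delta\asymp\sigma$.

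## 6 Variational Autoencoders

Take data $y_1,\dots,y_n$ and codes $x=(x_1,\dots,x_n)$, with $x_i\sim\mathcal N(0,I_d)$ and $y_i\sim\mathcal N(g_\theta(x_i),\sigma^2I)$ for a smooth decoder $g$. Assumption 1 arises in two ways.

**Overparameterized decoders.** Suppose that the residual map $z\mapsto(g_\theta(x_i)-y_i)_i$ vanishes at $z^\circ$ and has surjective Jacobian $J$ there. Suppose also that each $\nabla_xg_{\theta^\circ}(x_i^\circ)$ is injective. Near $z^\circ$, the zero set is a manifold on which $\nabla^2W=J^\top J$, so Assumption 1 holds.

**Decoders of any size with an affine first layer.** Let $g_\theta(x_i)=\tilde g_{\theta'}(Fx_i+b)$, with $\theta=(F,b,\theta')$. Then $W$ is invariant under
$$x_i\mapsto\Gamma x_i+t,\qquad F\mapsto F\Gamma^{-1},\qquad b\mapsto b-F\Gamma^{-1}t\qquad(\det\Gamma>0).\tag{6}$$
So no local minimizer $z^\circ$ of $W$ is isolated. Let $\mathcal M$ be its orbit. Call $z^\circ$ *nondegenerate* if $F$ is injective, the codes have nonsingular empirical covariance, and the kernel of $\nabla^2W(z^\circ)$ contains only directions tangent to the orbit.

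Write $\hat\mu$ and $\hat S$ for the empirical mean and covariance of the codes. Appendix H shows that, on $\mathcal M$,
$$f-\min_{\mathcal M}f=n\,\mathsf{KL}\big(\mathcal N(\hat\mu,\hat S),\mathcal N(0,I_d)\big).\tag{7}$$
Let $z^*=(\theta^*,x^*)$ be a minimizer. By Proposition 3.1, $\theta^*$ asymptotically maximizes the likelihood along the orbit and nearby. Call $\theta$ *$\varepsilon$-optimal* if $\log p_\theta(y)\ge\log p_{\theta^*}(y)-\varepsilon$.

**Theorem 6.1 (Cost of MLE for VAEs).** Let $z^\circ$ be nondegenerate, let Assumptions 2 and 3 hold, and fix $\bar\kappa>0$ and $0<\varepsilon<\min\{1,f(z^\circ)-f(z^*)\}$. There are constants $\kappa,M,C_1,C,c>0$ such that, for all small $\sigma$, each of the following holds with probability at least $1-\varepsilon$.

(a) With $M$ particles, $\tau=\kappa\sigma^2$ and $\delta_\theta=\delta_x=C_1\sigma$, the iteration (1) outputs an $\varepsilon$-optimal parameter at cost at most $C/\sigma$. With $\delta_\theta=\delta_x=1$, it does so at cost at most $C/\sigma^2$.

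(b) For any number of particles, any $\tau\le\bar\kappa\sigma^2$ and any $\delta_\theta,\delta_x$, producing an $\varepsilon$-optimal parameter costs at least $c/\sigma$. If either component lacks momentum, it costs at least $c/\sigma^2$.

*Proof.* See Appendix H. ∎

## 7 Conclusion, Limitations, and Future Work

At low noise, momentum reduces the cost of particle MLE from order $\sigma^{-2}$ to order $\sigma^{-1}$. This needs no global convexity, cannot be improved by tuning (1), and requires momentum in both components.

The results have four main limitations.

- The constants depend on the model, the data and the accuracy, and we have not tracked this dependence.
- Theorem 4.1 guarantees only what the flow (5) attains, which need not be a global maximum.
- The lower bounds concern the family (1). An algorithm that knows the symmetry (6) can exploit it directly, as parameter expansion does (Liu et al., 1998). For the exponential integrator we prove only a linear stability bound.
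- The condition $A\succ0$ excludes posteriors that spread along a manifold of positive dimension, as when a decoder with $d_x>d_y$ fits the data exactly.

The last case, and the limit at a fixed finite ratio $\delta/\sigma$, are natural next problems.

## References

Bermond, O. and Cardoso, J.-F. (1999). Approximate likelihood for noisy mixtures. *Proc. ICA'99*.

Cao, Y., Lu, J., and Wang, L. (2023). On explicit $L^2$-convergence rate estimate for underdamped Langevin dynamics. *Arch. Ration. Mech. Anal.*, 247.

Caprio, R., Kuntz, J., Power, S., and Johansen, A. M. (2025). Error bounds for particle gradient descent, and extensions of the log-Sobolev and Talagrand inequalities. *JMLR*, 26.

Cowsik, A., Can, T., and Glorioso, P. (2022). Flatter, faster: scaling momentum for optimal speedup of SGD. arXiv:2210.16400.

Fixman, M. (1974). Classical statistical mechanics of constraints: a theorem and application to polymers. *PNAS*, 71.

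Katzenberger, G. S. (1991). Solutions of a stochastic differential equation forced onto a manifold by a large drift. *Ann. Probab.*, 19.

Kuntz, J., Lim, J. N., and Johansen, A. M. (2023). Particle algorithms for maximum likelihood training of latent variable models. *AISTATS*.

Li, Z., Wang, T., and Arora, S. (2022). What happens after SGD reaches zero loss? A mathematical framework. *ICLR*.

Lim, J. N., Kuntz, J., Power, S., and Johansen, A. M. (2024). Momentum particle maximum likelihood. *ICML*. arXiv:2312.07335.

Liu, C., Rubin, D. B., and Wu, Y. N. (1998). Parameter expansion to accelerate EM: the PX-EM algorithm. *Biometrika*, 85.

Lu, J. (2026). A sharp hypocoercive entropy decay estimate for underdamped Langevin dynamics. arXiv:2605.01933.

Monmarché, P. (2026). Nesterov acceleration for the Wasserstein minimization of displacement-convex free energies. arXiv:2605.13186.

Neal, R. M. and Hinton, G. E. (1998). A view of the EM algorithm that justifies incremental, sparse, and other variants. In *Learning in Graphical Models*.

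Oliva, P. F. V. and Akyildiz, Ö. D. (2024). Kinetic interacting particle Langevin Monte Carlo. arXiv:2407.05790.

Petersen, K. B., Winther, O., and Hansen, L. K. (2005). On the slow convergence of EM and VBEM in low-noise linear models. *Neural Computation*, 17.

Rebjock, Q. and Boumal, N. (2023). Fast convergence to non-isolated minima: four equivalent conditions for $C^2$ functions. arXiv:2303.00096.

Reich, S. (2000). Smoothed Langevin dynamics of highly oscillatory systems. *Physica D*, 138.

Sharrock, L. and Akyildiz, Ö. D. (2026). Posterior connections: a geometric framework for maximum marginal likelihood estimation. arXiv:2612.07249.

Surendran, S., Godichon-Baggioni, A., and Le Corff, S. (2025). Theoretical convergence guarantees for variational autoencoders. *AISTATS*.

# Appendices

## A Notation

Put $\Delta_k=z_k-z_{k-1}$, $D=\operatorname{diag}(\delta_\theta I,\delta_xI)$, $\bar\xi_k=\frac1M\sum_j\xi_k^j$ and $\bar g_k=\frac1M\sum_j\nabla\ell(\theta_k,X_k^j)$. Averaging (1) gives
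$$\Delta_{k+1}=(I-D)\Delta_k+\tau\bar g_k+\sqrt{2\tau\delta_x}\,(0,\bar\xi_k).\tag{8}$$
We write $\mathbb E_k$ for expectation given the iterates up to time $k$, and $\mathbb E[Z;G]$ for $\mathbb E[Z\mathbf 1_G]$. For matrices, $|\cdot|$ is the Frobenius norm and $\|\cdot\|$ the operator norm.

Appendices D–F each fix a compact set $\mathcal K\subset\mathcal M$ containing $z^\circ$. For small $r_0>0$, the nearest-point projection $\pi$ onto $\mathcal M$ is smooth on a neighbourhood of
$$\mathcal U=\{z:\operatorname{dist}(z,\mathcal K)\le2r_0\}.$$
Extend $P$ by $P(z)=P(\pi(z))$, and put $B(z)=\nabla^2W(\pi(z))$ and $z^\perp=z-\pi(z)$. Then $I-P$ is the orthogonal projector onto the range of $B$. After shrinking $r_0$, Assumption 1 and Taylor's theorem give, on $\mathcal U$,
$$
\begin{gathered}
A(z)\succeq cI,\qquad c|z^\perp|^2\le W(z)\le C|z^\perp|^2,\qquad\pi'(z)=P(z)+O(|z^\perp|),\\
\nabla W(z)=B(z)z^\perp+O(|z^\perp|^2),\qquad P(z)\nabla W(z)=O(|z^\perp|^2).
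\end{gathered}\tag{9}
$$
We abbreviate $P_k=P(z_k)$, $B_k=B(z_k)$ and $A_k=A(\pi(z_k))$. In these appendices, the positive constants $c,C$ and those in $O(\cdot)$ never depend on $\sigma,\delta_\theta,\delta_x,M$ or $k$.

## B Related Work

Error bounds for PGD (Caprio et al., 2025) and for kinetic particle algorithms (Oliva and Akyildiz, 2024) are available under joint strong log-concavity. The latter improve the dependence on dimension and accuracy. For VAEs, Surendran et al. (2025) prove that SGD and Adam approach stationary points of the evidence lower bound. Sharrock and Akyildiz (2026) reduce the lag of the particles by changing the algorithm so that it transports them with the posterior. The tangent fields of Appendix E resemble their connections, although we use them only in the analysis.

The freezing of EM at low noise is known for linear models (Bermond and Cardoso, 1999; Petersen et al., 2005). The determinant in (4) is the Fixman potential of molecular dynamics (Fixman, 1974; Reich, 2000).

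Limit theorems for noisy dynamics near a manifold of minimizers go back to Katzenberger (1991), and Li et al. (2022) applied them to SGD. The closest precedent for Theorem 4.1 is Cowsik et al. (2022), who find in a small-noise limit that momentum speeds up the drift of SGD along such a manifold. For fixed $\delta$, Theorem 4.1 is a result of that kind. The quadratic speed-up requires uniformity down to $\delta\asymp\sigma$, where the attraction to the manifold degenerates together with the noise. To our knowledge, this uniformity and the speed limit are new.

The proofs borrow three standard devices: the discrete energy of the leapfrog method, the Hautus observability test, and the change of variables used in small-mass limits.

## C Proof of Proposition 3.1

Fix $\varepsilon'\in(0,\frac12)$. Choose $r_1$ such that, whenever $|\theta-\theta^\dagger|\le r_1$ and $|x-x^\dagger|\le r_1$,
$$W\ge0,\qquad|U-U(z^\dagger)|\le\varepsilon',\qquad(1-\varepsilon')A(z^\dagger)\preceq\nabla_x^2W\preceq(1+\varepsilon')A(z^\dagger).$$
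For $\theta$ near $\theta^\dagger$, the implicit function theorem gives a critical point $x(\theta)$ of $W(\theta,\cdot)$ within $r_1/2$ of $x^\dagger$. It minimizes $W(\theta,\cdot)$ over the ball $|x-x^\dagger|\le r_1$. Hence $w(\theta):=W(\theta,x(\theta))$ lies in $[0,W(z)]$.

Comparison with Gaussian integrals shows that, as $\sigma\to0$ and uniformly in such $\theta$,
$$\log\int_{|x-x^\dagger|\le r_1}e^{\ell(\theta,x)}dx=c'_\sigma-\sigma^{-2}w(\theta)-f(z^\dagger)+O(\varepsilon')+o(1).$$
This gives the lower bound. By Assumption 3, the integral outside the ball is $e^{c_\sigma}O(e^{-c/\sigma^2})=o(e^{c'_\sigma})$. Together with $w\ge0$, this gives the upper bound. ∎

## D Proof of Theorem 4.1

The proof has four steps.

- **Step 1** constructs a Lyapunov function for the linearized dynamics.
- **Step 2** uses it to bound the fast variables.
- **Step 3** shows that the cloud keeps the correct covariance.
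- **Step 4** derives the slow motion along $\mathcal M$.

Throughout, $\tau=\kappa\sigma^2$, $\omega=\sqrt\kappa$ and $\kappa\|B\|\le1$ on $\mathcal U$. Constants may depend on $\kappa$, except for those written $C_*$. Steps 1 and 2 allow unequal frictions, subject to the following condition.

**(O)** Either $\delta_\theta\ge\delta_x/2$, or no eigenvector of any $B(z)$, $z\in\mathcal U$, has zero $x$-component.

### D.1 Proof of Step 1

For $z\in\mathcal U$, define a linear map on $\mathcal V_z=\operatorname{range}B(z)\times\mathbb R^{d_\theta+d_x}$ by
$$\Phi_z(e,v)=(e',v'),\qquad v'=(I-D)v-\omega Be,\qquad e'=e+\omega(I-P)v'.$$
Define $\tilde\Phi_z$ on $\mathbb R^{2d_x}$ in the same way, with $(B,I-P,D)$ replaced by $(A(\pi(z)),I,\delta_xI)$.

**Lemma D.1.** Under (O), there are quadratic forms $Q_z$, whose coefficients are bounded and Lipschitz in $z$ uniformly in $D$, such that
$$c|w|^2\le Q_z(w)\le C|w|^2,\qquad Q_z(\Phi_zw)\le(1-c\delta_x)Q_z(w)\qquad(w\in\mathcal V_z).$$
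There are forms $\tilde Q_z$ with the same properties for $\tilde\Phi_z$.

*Proof.* Put
$$E(e,v)=v^\top(I-D/2)v+e^\top Be-\omega e^\top Bv .$$
Since $I-D/2\succeq I/2$ and $|\omega e^\top Bv|\le|B^{1/2}e||v|$, we have $E\ge c|w|^2$ on $\mathcal V_z$.

Take the inner product of $v'-(I-D)v=-\omega Be$ with $v+v'$. This gives
$$v'^\top(I-\tfrac D2)v'-v^\top(I-\tfrac D2)v+\tfrac12(v+v')^\top D(v+v')=-\omega e^\top B(v+v').$$
Because $B(e'-\omega v')=Be$, the last two terms of $E$ change by $\omega e^\top B(v+v')$ under $\Phi_z$. Therefore
$$E(\Phi_zw)-E(w)=-\tfrac12(v+v')^\top D(v+v').$$

Let $R=I$ if $\delta_\theta\ge\delta_x/2$. Otherwise let $R$ be the projector onto the $x$-coordinates, and note that $\delta_\theta\le\frac12$. In both cases $D\succeq\delta_xR/2$. Put $n_0=2(d_\theta+d_x)$ and $Q_z=\sum_{i<n_0}E\circ\Phi_z^i$. Its coefficients are polynomials in $B,P,D$, and $Q_z\ge E$. Writing $\Phi_z^iw=(e_i,v_i)$, we have
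$$Q_z(w)-Q_z(\Phi_zw)\ge\frac{\delta_x}4\sum_{i<n_0}|R(v_i+v_{i+1})|^2 .$$

We claim that the sum is positive definite on $\mathcal V_z$, for all $D$ if $R=I$ and for all $D$ with $\delta_\theta\le\frac12$ otherwise. By the Cayley–Hamilton theorem, its kernel is $\Phi_z$-invariant. If the kernel is nontrivial, its complexification contains an eigenvector $(e,v)$ of $\Phi_z$, with eigenvalue $\mu$ and $(1+\mu)Rv=0$. We must have $v\ne0$, since $v=0$ forces $Be=0$ and so $e=0$.

- If $\mu=-1$, then $(2I-D)v=\omega Be$ and $2e=\omega(I-P)v$. Hence $|v|\le\kappa\|B\||v|/2$, which is impossible.
- If $\mu\ne-1$, then $Rv=0$, so $R\ne I$ and $v$ has zero $x$-component. The eigenvalue equations read $\omega Be=(1-\delta_\theta-\mu)v$ and $(\mu-1)e=\omega\mu(I-P)v$. They imply $\kappa\mu Bv=(\mu-1)(1-\delta_\theta-\mu)v$. Since $\delta_\theta\le\frac12$, this rules out $\mu=0$. So $v$ is an eigenvector of the symmetric matrix $B$, and its real or imaginary part contradicts (O).

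This proves the claim. By compactness in $(z,D)$, the sum is at least $c|w|^2$, which gives the contraction. The argument for $\tilde\Phi_z$ is the case $R=I$. ∎

### D.2 Proof of Step 2

Put $\rho=\sigma/\delta_x\ge\sigma$ and $L=\rho^{-1/4}$, and assume that $\rho$ is small. Replace each $\xi_k^j$ by $\xi_k^j\mathbf 1\{\delta_x|\xi_k^j|^2\le L\}$. The truncated variables are independent and centred, and their moments are bounded by the Gaussian ones. We work with the truncated run from now on.

The fast variables are $w_k^0=(e_k,v_k)$ and $w_k^j=(s_k^j,u_k^j)$ for $1\le j\le M$, where
$$e_k=\frac{z_k^\perp}\sigma,\qquad v_k=\frac{\Delta_k}{\omega\sigma},\qquad s_k^j=\frac{X_k^j-\bar X_k}\sigma,\qquad u_k^j=\frac{s_k^j-s_{k-1}^j}\omega .$$
Assumption 2 gives $|w_0^j|\le C$. Let $N$ be the first $k$ at which $\operatorname{dist}(z_k,\mathcal K)>r_0$ or $\max_{0\le j\le M}|w_k^j|^2>L$.

**Lemma D.2.** Assume (O).

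(a) For all $k$ and $j$,
$$\mathbb E[|w_k^j|^2;k\le N]\le C,\qquad\mathbb E[|w_k^0|^2;k\le N]\le C\big(e^{-c\delta_xk}+M^{-1}+\rho^{1/2}\big).$$

(b) For all $K$ and integers $q\ge2$, there is an event of probability at least $1-C_qM(1+\delta_xK)L^{-q}$ on which truncation does not affect the first $K$ iterations and $\max_j|w^j_{K\wedge N}|^2\le L$.

*Proof.* Let $k<N$. Expand the gradients about $z_k$, using (9) and $\sum_js_k^j=0$. This gives
$$
\begin{aligned}
v_{k+1}&=(I-D)v_k-\omega B_ke_k+\sqrt{2\delta_x}\,(0,\bar\xi_k)+O(\sigma L),\\
u^j_{k+1}&=(1-\delta_x)u_k^j-\omega A_ks_k^j+\sqrt{2\delta_x}\,(\xi_k^j-\bar\xi_k)+O(\sigma L).
\end{aligned}
$$
Thus $|\Delta_{k+1}|\le C\sigma\sqrt L$, and the step stays in $\mathcal U$. By (9),
$$e_{k+1}=e_k+\omega(I-P_k)v_{k+1}+O(\sigma L),$$
while $s^j_{k+1}=s_k^j+\omega u^j_{k+1}$ exactly. Hence
$$w^0_{k+1}=\Phi_{z_k}w_k^0+\chi_k^0+O(\sigma L),\qquad w^j_{k+1}=\tilde\Phi_{z_k}w_k^j+\chi_k^j+O(\sigma L),\tag{10}$$
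where
$$\chi_k^0=\sqrt{2\delta_x}\begin{pmatrix}\omega(I-P_k)\\ I\end{pmatrix}(0,\bar\xi_k)\in\mathcal V_{z_k},\qquad\chi_k^j=\sqrt{2\delta_x}\,J(\xi_k^j-\bar\xi_k),\qquad J=\begin{pmatrix}\omega I\\ I\end{pmatrix}.$$
These terms are conditionally centred. They satisfy $\mathbb E_k|\chi_k^j|^i\le C_i\delta_x^{i/2}$ for all $j\ge0$, and $\mathbb E_k|\chi_k^0|^2\le C\delta_x/M$. Also $|w_{k+1}^j|\le C\sqrt L$.

Put $Z_k^0=Q_{z_k}(w_k^0)$ and $Z_k^j=\tilde Q_{z_k}(w_k^j)$ for $j\ge1$. The remainder in (10) and the change from $z_k$ to $z_{k+1}$ each alter $Z^j_{k+1}$ by $O(\sigma L^{3/2})=O(\delta_x\rho^{1/2})$. Lemma D.1 therefore gives
$$0\le Z^j_{k+1}\le(1-c\delta_x)Z_k^j+b_k^j\cdot\chi_k^j+C|\chi_k^j|^2+C\delta_x\rho^{1/2},$$
where $b_k^j$ is known at time $k$ and $|b_k^j|^2\le CZ_k^j$. Take expectations on the event $\{k<N\}=\{k+1\le N\}$ and iterate. This proves (a).

Next, raise the inequality to the power $q$ and expand. The term linear in $b_k^j\cdot\chi_k^j$ has mean zero, so on $\{k<N\}$,
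$$\mathbb E_k(Z^j_{k+1})^q\le(1-c\delta_x)(Z_k^j)^q+C_q\delta_x(1+Z_k^j)^{q-1}\le(Z_k^j)^q+C_q\delta_x .$$
Hence $\mathbb E(Z^j_{K\wedge N})^q\le C_q(1+\delta_xK)$. Markov's inequality and a union bound over $j$ control $w^j_{K\wedge N}$. Finally, truncation changes one of the first $K$ iterations with probability at most $C_qMK(\delta_x/L)^q$. This proves (b). ∎

For $k\le N$, (9) also gives $H_k^j\le C(|w_k^0|^2+|w_k^j|^2)$. Part (a) therefore implies
$$\mathbb E\,\mathcal C_{K\wedge N}\le CM(K+1).$$

### D.3 Proof of Step 3

From now on $\mathcal K=\varphi([0,T])$, $\delta_\theta=\delta_x=\delta$ and $a=1-\delta$, so (O) holds. We write $o(1)$ for a quantity bounded by a deterministic function of $\rho$ that tends to zero with $\rho$, for fixed $\kappa$ and $M$. In particular, the truncated noise has covariance $(1-o(1))I$.

For $A=A(\pi(z))$, define
$$
\Sigma^*(A)=\begin{pmatrix}S&\omega V/2\\ \omega V/2&V\end{pmatrix},\qquad
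S=\Big(A-\frac{\kappa A^2}{2(1+a)}\Big)^{-1},\qquad V=\frac{2AS}{1+a}.\tag{11}
$$
This matrix is bounded and Lipschitz in $z$, uniformly in $\delta$. Moreover $\|S-A^{-1}\|\le\kappa$.

It also solves $\Sigma^*=\tilde\Phi_z\Sigma^*\tilde\Phi_z^\top+2\delta JJ^\top$. To check this, diagonalize $A$ and take an eigenvalue $\lambda$, so that $V=2/(1+a-\kappa\lambda/2)$. Let $(s,u)$ have covariance $\Sigma^*$, and put $u'=au-\omega\lambda s+\sqrt{2\delta}\,\xi$ and $s'=s+\omega u'$, with $\xi$ an independent standard Gaussian. Then
$$\mathbb Eu'^2=a^2V+\tfrac12\kappa\lambda\delta V+2\delta=V,\qquad\mathbb E\,su'=-\omega V/2 .$$
It follows that $\mathbb E\,s'u'=\omega V/2$ and $\mathbb Es'^2=S$.

Let $\Sigma_k=\frac1M\sum_{j\ge1}w_k^j(w_k^j)^\top$ and $Y_k=\Sigma_k-\Sigma^*(A_k)$. For $k<N$, we have $A_{k+1}-A_k=O(\sigma\sqrt L)=\delta\,o(1)$. Together with (10), this gives
$$Y_{k+1}=\tilde\Phi_{z_k}Y_k\tilde\Phi_{z_k}^\top+\Omega_k+R_k,\qquad|R_k|\le\delta\big(C/M+o(1)\big).$$
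Here $\Omega_k$ collects the cross terms between $\tilde\Phi_{z_k}w_k^j$ and $\chi_k^j$, and the centred part of $\frac1M\sum_j\chi_k^j(\chi_k^j)^\top$. Since $\sum_{j\ge1}w_k^j=0$, the mean $\bar\xi_k$ drops out of the cross terms. Independence then gives
$$\mathbb E_k\Omega_k=0,\qquad\mathbb E_k|\Omega_k|^2\le\frac{C\delta}M(1+\operatorname{tr}\Sigma_k).$$

Identify $\tilde Q_{z_k}$ with its matrix and put $|Y|_k=|\tilde Q_{z_k}^{1/2}Y\tilde Q_{z_k}^{1/2}|$. By Lemma D.1, these norms are uniformly equivalent to $|\cdot|$ and satisfy
$$|\tilde\Phi_{z_k}Y\tilde\Phi_{z_k}^\top|_k\le(1-c\delta)|Y|_k,\qquad|Y|_{k+1}\le(1+\delta\,o(1))|Y|_k .$$
Young's inequality yields, for small $\rho$ and a smaller $c$,
$$\mathbb E_k|Y_{k+1}|_{k+1}^2\le(1-c\delta)|Y_k|_k^2+\frac{C\delta}M(1+\operatorname{tr}\Sigma_k)+\delta\,o(1)\qquad(k<N).$$
Iterating and using Lemma D.2(a), we obtain
$$\mathbb E[|Y_k|^2;k\le N]\le Ce^{-c\delta k}+C/M+o(1).\tag{12}$$

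### D.4 Proof of Step 4

Put $\eta=\tau/\delta$. Then $\eta/\delta=\kappa\rho^2$, and $\delta K\sim T/(\kappa\rho^2)$ as $\rho\to0$. Define
$$\hat z_k=\pi(z_k)+\frac a\delta P_k\Delta_k .$$
For $k\le N$, we have $|\hat z_k-z_k|\le C\rho\sqrt L=o(1)$.

Let $k<N$. By (9), both $\pi(z_{k+1})-\pi(z_k)-P_k\Delta_{k+1}$ and $(P_{k+1}-P_k)\Delta_{k+1}$ are $O\big(\sigma^2(|e_k|^2+|v_{k+1}|^2)\big)$. Since $a+\delta=1$,
$$\hat z_{k+1}-\hat z_k=\delta^{-1}P_k(\Delta_{k+1}-a\Delta_k)+O\big(\eta(|e_k|^2+|v_{k+1}|^2)\big).$$
By (8), the first term on the right equals $\eta P_k\bar g_k+\sqrt{2\eta}\,P_k(0,\bar\xi_k)$.

Let $S_k=\frac1M\sum_js_k^j(s_k^j)^\top$. A second-order expansion, with remainder $O(\sigma L^{3/2})$, gives
$$-\bar g_k=\sigma^{-2}\nabla W(z_k)+\nabla\big[U+\tfrac12\operatorname{tr}(A\,S_k)\big](\pi(z_k))+o(1),$$
where $S_k$ is held fixed in the differentiation. By (9), $P_k$ maps the first term to $O(|e_k|^2)$. If $S_k$ were $A_k^{-1}$, the second term would be $\nabla f(\pi(z_k))$. In fact $|S_k-A_k^{-1}|\le|Y_k|+C_*\kappa$. So, with $G(z)=P(z)\nabla f(\pi(z))$,
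$$\hat z_{k+1}=\hat z_k-\eta G(z_k)+\sqrt{2\eta}\,P_k(0,\bar\xi_k)+\eta\,\mathrm{err}_k,$$
$$|\mathrm{err}_k|\le C_*\kappa+C\big(|e_k|^2+|v_{k+1}|^2+|Y_k|\big)+o(1).$$

Collect the random errors in
$$\Xi=\max_{k\le K\wedge N}\Big|\sum_{i<k}\sqrt{2\eta}\,P_i(0,\bar\xi_i)\Big|+C\eta\sum_{k<K\wedge N}\big(|e_k|^2+|v_{k+1}|^2+|Y_k|\big).$$
Doob's inequality, Lemma D.2(a) and (12) give $\mathbb E\,\Xi\le CM^{-1/2}+o(1)$. Here we used $K\eta\le T$ and $\eta\sum_ke^{-c\delta k}\le C\rho^2$.

The field $G$ is $C_*$-Lipschitz on $\mathcal U$, and $\varphi((k+1)\eta)=\varphi(k\eta)-\eta G(\varphi(k\eta))+O(\eta^2)$. The discrete Grönwall inequality therefore gives
$$\max_{k\le K\wedge N}|z_k-\varphi(k\eta)|\le C_*(\kappa+\Xi)+o(1).$$
Choose $\kappa$ small, then $M$ large, then $\rho$ small. By Markov's inequality, the right side is at most $\frac12\min\{\varepsilon,r_0\}$ with probability at least $1-\varepsilon/4$. The event in Lemma D.2(b), with $q=9$, fails with probability $O(M\rho^{1/4})\le\varepsilon/4$. On the intersection of these two events, $N>K$ and the truncated run equals the true one. Every particle is then within $\sigma\sqrt L=o(1)$ of the mean, which proves the first claim.

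Since $W(z_K)\le C\sigma^2|e_K|^2$ and $\delta K\to\infty$, Lemma D.2(a) gives the second claim outside a further event of probability $\varepsilon/4$. The bound on $\mathbb E\,\mathcal C_{K\wedge N}$ gives $\mathcal C_K\le CMK/\varepsilon$ outside another such event. Finally, take $C_1\ge CM/\varepsilon$ so large that $\rho\le1/C_1$ meets all the smallness requirements above. ∎

## E Proof of Theorem 5.1

The proof first constructs tangent test fields, then localizes the particles, and then sums the equation of motion against the fields.

In case (a), take $\mathcal K=\{z^\circ\}$. Case (b) follows from (a) when $\delta_\theta\ge\delta_x$, so in (b) we assume $\delta_x>\delta_\theta$. Put $\delta=\max\{\delta_\theta,\delta_x\}$ and $\mathcal H_k=\sum_j(1+H_k^j)$. Constants may depend on $\bar\kappa$, but not on $c_0$, which we take small.

By (3), $|\Delta_k|^2\le C\sigma^2\mathcal H_k$, and the same bound holds for each particle's increment. We may assume $\Lambda\ge1$, since otherwise no $k$ qualifies. Then $\sigma^2\le2c_0$ and $|z_0-z^\circ|\le C\sqrt{c_0}$.

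If $\delta\le\sigma$, then $\mathcal C_k\le\Lambda$ implies $|z_k-z_0|\le C\sigma\mathcal C_k\le Cc_0$, and we are done. So assume $\delta>\sigma$, which gives $\sigma^2\Lambda\le2c_0\delta$.

**Step 1: Test fields.** Let $\bar D=D/\delta$. Let $\mathbf e$ be any coordinate vector in case (a), and any $x$-coordinate vector in case (b). We construct a field $\zeta$ on $\mathcal U$, bounded in $C^2$ uniformly in $\bar D$, such that
$$P\zeta=\zeta,\qquad P\nu=0,\qquad\text{where }\nu=\mathbf e-\bar D\zeta .\tag{13}$$

Consider case (a). If $\delta=\delta_\theta$, then $t^\top\bar Dt\ge|t_\theta|^2\ge c|t|^2$ for tangent vectors $t$, because $A\succ0$ excludes nonzero tangent vectors $(0,t_x)$. Otherwise $T^0_{z^\circ}=\{0\}$, and $t^\top\bar Dt\ge|t_x|^2\ge c|t|^2$ after shrinking $r_0$. In both situations,
$$\zeta=(P\bar DP+I-P)^{-1}P\mathbf e$$
satisfies (13).

In case (b), let $\Pi(z)$ project orthogonally onto the orthogonal complement of $T^0_{\pi(z)}$ in $T_{\pi(z)}\mathcal M$. It is smooth because the dimension is constant, and $t^\top\bar Dt\ge|t_x|^2\ge c|t|^2$ on its range. Put $\zeta=(\Pi\bar D\Pi+I-\Pi)^{-1}\Pi\mathbf e$, so that $\Pi\nu=0$. For $t\in T^0_{\pi(z)}$, we have $t\cdot\mathbf e=0$ and $t\cdot\bar D\zeta=(\delta_\theta/\delta)\,t\cdot\zeta=0$. Hence (13) holds.

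**Step 2: Localization.** Let $N$ be the first $k$ with $\mathcal C_k>\Lambda$ or $\operatorname{dist}(z_{k-1},\mathcal K)>r_0$. This is a stopping time, and $N\le\Lambda$. For $k<N$, we have $\sigma^2\mathcal H_k\le2c_0$. We claim that
$$|z_k^\perp|^2+\sum_j|X_k^j-\bar X_k|^2\le C\sigma^2\mathcal H_k\qquad(k<N).\tag{14}$$

Argue by induction. Every $(\theta_k,X_k^j)$ is within $O(\sqrt{c_0})$ of $z_{k-1}$. For $k=0$ this is Assumption 2, and for $k\ge1$ it follows from (14) at $k-1$ and the bound on increments. These points therefore lie in a ball contained in $\mathcal U$, on which $W$ is strongly convex in $x$. Consequently
$$MW(z_k)+c\sum_j|X_k^j-\bar X_k|^2\le\sum_jW(\theta_k,X_k^j)\le\sigma^2\mathcal H_k .$$
With (9), this proves (14), with a constant that does not depend on $k$.

Taylor's theorem now gives $\bar g_k=-\sigma^{-2}\nabla W(z_k)+O(\mathcal H_k)$. Writing $\zeta_k=\zeta(z_k)$, we conclude from (9), (13) and (14) that $\zeta_k\cdot\bar g_k=O(\mathcal H_k)$.

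**Step 3: Summation.** Take the inner product of (8) with $\zeta_i$. For $i<N$,
$$\delta\,\zeta_i\cdot\bar D\Delta_i=-\zeta_i\cdot(\Delta_{i+1}-\Delta_i)+m_i+O(\sigma^2\mathcal H_i),\qquad m_i=\sqrt{2\tau\delta_x}\,\zeta_i\cdot(0,\bar\xi_i).$$
Since $\Delta_0=0$ and $|\zeta_i-\zeta_{i-1}|\le C|\Delta_i|$, summation by parts gives, for $1\le k<N$,
$$\sum_{i<k}\zeta_i\cdot(\Delta_{i+1}-\Delta_i)=\zeta_{k-1}\cdot\Delta_k+O(\sigma^2\mathcal C_k).$$

For the normal part, put $\psi(z)=\nu(z)\cdot z^\perp$. By (9) and (13), $\nabla\psi=\nu+O(|z^\perp|)$. With (14), this gives
$$\nu(z_i)\cdot\Delta_i=\psi(z_i)-\psi(z_{i-1})+O(\sigma^2\mathcal H_i),\qquad|\psi(z_i)|\le C\sqrt{c_0}.$$
Now $\mathbf e\cdot\Delta_i=\zeta_i\cdot\bar D\Delta_i+\nu(z_i)\cdot\Delta_i$. Sum over $i<k$, add $\mathbf e\cdot\Delta_k$, and use $\sigma^2\mathcal C_k/\delta\le2c_0$. For all $k<N$, we obtain
$$|\mathbf e\cdot(z_k-z_0)|\le\frac{C|\Delta_k|}\delta+C\sqrt{c_0}+\frac1\delta\Big|\sum_{i<k}m_i\Big|.\tag{15}$$
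By Doob's inequality, the maximum of the last term over $k\le N$ has second moment at most $C\tau\Lambda/\delta\le Cc_0$. So, with probability at least $1-C\sqrt{c_0}$, this maximum is at most $c_0^{1/4}$ for all the vectors $\mathbf e$ at once.

It remains to remove the term $|\Delta_k|/\delta$. Given $k<N$, let $k'\le k$ be the last index with $|\Delta_{k'}|\le\sqrt{c_0}\,\delta$. It exists because $\Delta_0=0$. At $k'$, the right side of (15) is at most $Cc_0^{1/4}$. After $k'$,
$$\sum_{k'<i\le k}|\Delta_i|\le\frac1{\sqrt{c_0}\,\delta}\sum_{i\le k}|\Delta_i|^2\le\frac{C\sigma^2\Lambda}{\sqrt{c_0}\,\delta}\le C\sqrt{c_0}.$$
Thus $|\mathbf e\cdot(z_k-z^\circ)|\le Cc_0^{1/4}$ for all $k<N$.

For small $c_0$, this proves (b). In case (a), it gives $|z_k-z^\circ|\le\min\{r,r_0\}$ for all $k<N$. The time $N$ can then be triggered only by the cost, and (a) follows. ∎

## F Proof of Proposition 5.2

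Take $\mathcal K=\{z^\circ\}$. Having no eigenvector with zero $x$-component is an open condition, so for small $r_0$ both (O) and $\kappa\|B\|\le1$ hold on $\mathcal U$. Nonzero tangent vectors are eigenvectors of $\nabla^2W(z^\circ)$, so Theorem 5.1(a) applies as well. Use it with radius $\min\{r,r_0\}$ and failure probability $\varepsilon/3$.

Let $K=\lfloor c_1\max\{\delta_\theta,\delta_x\}\sigma^{-2}\rfloor$, and let $N$ be as in Appendix D.2. Since $\rho\le\sigma^\alpha$, the event in Lemma D.2(b), with $q>8/\alpha$, has probability tending to one. Since $\mathbb E\,\mathcal C_{K\wedge N}\le CM(K+1)$, a small choice of $c_1$ ensures $\mathcal C_{K\wedge N}\le\Lambda$ with probability at least $1-\varepsilon/3$.

On the intersection of the three events, $|z_k-z^\circ|\le\min\{r,r_0\}$ for all $k\le K\wedge N$. Neither condition defining $N$ is then met at time $K\wedge N$, so $N>K$. ∎

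## G Proof of Proposition 5.3

Put $s=\gamma_x\eta_xh$ and $\iota=1-e^{-s}$. Apart from its noise, the particle update of Lim et al. (2024, Section 5) is
$$X'=X+\frac\iota{\gamma_x}V+\frac h{\gamma_x}\Big(1-\frac\iota s\Big)\ell'(X),\qquad V'=(1-\iota)V+\frac{h\iota}s\,\ell'(X).$$
With $\beta=\lambda h/(\gamma_x\sigma^2)$, its matrix has
$$\operatorname{tr}=2-\iota-\beta(1-\iota/s),\qquad\det=(1-\iota)(1-\beta)+\beta\iota/s .$$
A spectral radius of at most one requires $\det\le1$ and $1+\operatorname{tr}+\det\ge0$.

The first condition reads $\beta\big(\frac1s-\frac1{e^s-1}\big)\le1$. Since $e^s-1\ge s+s^2/2$, it implies $\beta\le2+s$. So $\beta\le6$ when $s\le4$.

The second reads $\beta(2-\iota-2\iota/s)\le4-2\iota$. When $s\ge4$, the bracket is at least $\frac12$, so $\beta\le8$. ∎

## H Proof of Theorem 6.1

**Step 1: The orbit satisfies Assumption 1.** The codes have nonsingular covariance, so the linear map $(\Gamma,t)\mapsto(\Gamma x_i^\circ+t)_i$ is injective. The orbit $\mathcal M$ is therefore a smooth graph over an open connected subset of a linear subspace of $\mathbb R^{nd}$. In particular, it is embedded and $T_z^0=\{0\}$ at every point.

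Each map in (6) is an affine bijection that preserves $W$, so the conditions on $\nabla W$ and $\nabla^2W$ pass from $z^\circ$ to the whole orbit.

If $v^\top Av=0$, then $(0,v)$ lies in the kernel of $\nabla^2W$ and so is tangent to the orbit. This means $v_i=\dot\Gamma x_i+\dot t$ with $F\dot\Gamma=0$ and $F\dot t=0$. As $F$ is injective, $v=0$. Hence $A\succ0$.

**Step 2: The flow minimizes $f$.** The matrix $A$ is block diagonal, and (6) changes its blocks by $A_i\mapsto\Gamma^{-\top}A_i\Gamma^{-1}$. Also $\hat S=\Gamma\hat S^\circ\Gamma^\top$. Hence, on $\mathcal M$,
$$f=\tfrac n2\big(|\hat\mu|^2+\operatorname{tr}\hat S-\log\det\hat S\big)+\text{const},$$
which is (7).

The sublevel sets of $f$ in $\mathcal M$ are compact, so (5) has a solution for all time. The map $(\Gamma,t)\mapsto(\hat\mu,\hat S)$ is a submersion, so every critical point has $\hat\mu=0$ and $\hat S=I$ and is a minimizer. Since $\int_0^\infty|P\nabla f|^2dt<\infty$ along the flow, it has a critical limit point. As $f$ decreases along the flow, $f(\varphi(t))\to f(z^*)$.

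**Step 3: Part (a).** Choose $T$ with $f(\varphi(T))\le f(z^*)+\varepsilon/4$. Apply Proposition 3.1 at $\varphi(T)$ and at $z^*$ with tolerance $\varepsilon/4$, and let $r$ be the radius at $\varphi(T)$. Apply Theorem 4.1 with tolerance $\min\{\varepsilon/4,r/2\}$. For small $\sigma$, its event gives $|z_K-\varphi(T)|\le r$, and so
$$\log p_{\theta_K}(y)\ge c'_\sigma-f(z^*)-\tfrac34\varepsilon\ge\log p_{\theta^*}(y)-\varepsilon .$$
The cost is at most $C_1T\delta/(\kappa\sigma^2)$. Take $\delta=C_1\sigma$ and $\delta=1$.

**Step 4: Part (b).** Apply Proposition 3.1 at $z^\circ$ and at $z^*$ with tolerance $(f(z^\circ)-f(z^*)-\varepsilon)/3$, and let $r$ be the radius at $z^\circ$. For small $\sigma$, no $\theta_k$ with $|z_k-z^\circ|\le r$ is $\varepsilon$-optimal. Since $T^0_{z^\circ}=\{0\}$, Theorem 5.1(a) applies for all $\delta_\theta,\delta_x$ and gives both lower bounds. ∎
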